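# Species Tree Estimation by Sequencing in Rounds: Lower Bounds and a Distance Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data needed to recover an unrooted species tree under the multispecies coalescent with Jukes–Cantor substitution, when the sites to be sequenced are chosen in $r$ adaptive rounds. Let $f$ be the shortest branch length and $k$ the average number of sites read per locus. Suppose that $f$ is small, the diameter is bounded, mutation rates are bounded above and below, and individual loci may be arbitrarily long. For a fixed number of species, we prove that
$$\Theta\big(\max\{f^{-1},\ f^{-2}k^{-(1-2^{-r})}\}\big)$$
loci are necessary and sufficient, with constants independent of $r$ and without a molecular clock. As $r$ grows, this moves from the Mossel–Roch tradeoff to the lower bound of Dasarathy, Nowak and Roch. With unlimited rounds we also find the optimal dependence on the number of species. With a fixed number of rounds and at least a large multiple of $\sqrt k$ species, we show that the exponent of $k$ cannot exceed $r/(r+1)$.

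## 1 Introduction

We ask how much sequence data it takes to reconstruct the species tree of $n$ species from $m$ loci. Incomplete lineage sorting gives the loci different genealogies, which are modeled by the *multispecies coalescent* (MSC) [2]. Each genealogy is in turn seen only through finitely many sites. Both sources of noise do the most harm when the shortest branch length $f$ is small.

Suppose that each locus has $k$ sites. The GLASS method [3] uses roughly $f^{-1}$ loci of length $f^{-2}$, so that $mk\approx f^{-3}$. The METAL method of Dasarathy, Nowak and Roch [1] achieves $mk=O(f^{-2})$, but uses $f^{-2}$ loci. Drawing on [14], these authors also gave the lower bound
$$m\ \gtrsim\ \max\{f^{-1},\,f^{-2}/k\}. \tag{1}$$
They asked for the exact tradeoff, and singled out the case $k\approx f^{-1}$. Mossel and Roch [4] showed that, for distance methods under a molecular clock, the intermediate regime requires $m\asymp f^{-2}k^{-1/2}$. Their upper bound was extended to trees without a clock in [5], up to logarithmic factors.

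These results give every locus the same length. The reasoning behind (1), however, counts only the loci and the total number of sites. We therefore let $k$ be the *average* length, and let a method decide in $r$ rounds where to sequence further. To our knowledge this question has not been studied under the MSC.

Our contribution has three parts. The upper bounds assume bounded diameter and rates, and the lower bounds assume $f\le 1/(4\log_2 n)$.

1. For fixed $n$, the optimal exponent of $k$ is exactly $1-2^{-r}$. The lower bound covers every method. Two rounds already beat the tradeoff of [4], [5] by a polynomial factor.
2. With unlimited rounds, the requirement is (1) multiplied by $\log(n/\epsilon)$, where $\epsilon$ is the error probability. One method can thus use as few loci as GLASS and as few sites as METAL.
3. A fixed number of rounds is less useful when there are many species. If $n\gtrsim\sqrt k$ and $f\lesssim k^{-1/2}$, the exponent is at most $r/(r+1)$.

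Several ideas come from other fields. Discarding unpromising candidates in stages is the principle of distilled sensing [6]. Exponents involving $2^{-r}$ appear in batched bandits [8], [9]. Lee and Valiant [7] split the information gathered by an adaptive method into per-coin terms, as our Claim 1 does for loci. Their coins have biases separated by a gap, and their adaptivity gain is logarithmic. Our estimator uses resampling as in sequential Monte Carlo [10], and Theorem 3 uses tree reconstruction from noisy queries [11], [12]. Theorem 4 is proved by round elimination, in the spirit of [15].

## 2 Preliminaries and Notation

### 2.1 The Species Tree and the Gene Trees

We use the model of [1]. The species tree $S$ is rooted and binary, with $n\ge4$ leaves. Each branch has length at least $f\in(0,1]$ in coalescent units. Each branch, including the infinite one above the root, has a mutation rate in $[\mu_L,\mu_U]$, where $\mu_L>0$. We write $\mathcal S$ for the class of such trees with diameter at most $\Delta$. Methods may know $f,\mu_L,\mu_U$ and $\Delta$.

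For the lower bounds we use the class $\mathcal S_\mu$ of trees with $n$ leaves, branch lengths at least $f$, a single known rate $\mu$, all leaves equidistant from the root, and diameter at most 6. It is contained in $\mathcal S$ if $\mu\in[\mu_L,\mu_U]$ and $\Delta\ge6$.

The $m$ loci have independent gene trees. One lineage starts at each leaf and moves backwards in time, and any two lineages in the same population merge at rate 1. We write $\delta_{AB}$ for the distance between species $A$ and $B$ in a gene tree, weighted by mutation rate.

### 2.2 Observation Model and the Inference Problem

Each locus has $\ell$ available sites, where $1\le\ell\le\infty$. Given the gene tree, the sites evolve independently under the stationary Jukes–Cantor model. In particular, $A$ and $B$ differ at a site with probability $\frac34(1-e^{-4\delta_{AB}/3})$.

A *nucleotide* is specified by a species, a locus and a site. An *$r$-round method with budget $k\ge1$* requests a set of nucleotides in each of $r$ rounds, using earlier answers and private randomness. It may read at most $nmk$ nucleotides in all, and then outputs an unrooted topology. Its *error* on a class is its largest failure probability over that class. We write $r=\infty$ when the rounds are unlimited.

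Reading $k$ sites at every locus in every species is a one-round method. Our bounds are expressed through
$$\Phi_r=\min\big\{f^{-1},\ k^{1-2^{-r}},\ \sqrt\ell\,\big\},\qquad 2^{-\infty}=0 .$$

## 3 Main Results

We first give two bounds that match when $n$ is fixed. We then turn to the dependence on $n$.

### 3.1 The Number of Species Is Fixed

**Theorem 1.** *For each $\mu>0$ there is $c>0$ with the following property. Let $f\le1/(4\log_2n)$, $\epsilon\le1/100$ and $1\le r\le\infty$. Every $r$-round method with error at most $\epsilon$ on $\mathcal S_\mu$ satisfies*
$$m\ \ge\ c\,\frac{\log(n/\epsilon)}{f^2\,\Phi_r}.$$

The proof is in Appendix A, and the exponent has a simple explanation. A short branch is visible through the few loci that coalesce unusually early. Reading $K$ sites locates a coalescence time to within about $K^{-1/2}$, so it raises the odds that a locus is early by a factor $a\approx\sqrt K$. The next round can then give about $ka$ sites to each early locus. This suggests $a_t\approx\sqrt{k\,a_{t-1}}$, and hence $a_r\approx k^{1-2^{-r}}$.

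To match the bound, fix an integer $j\ge1$ and set
$$\theta_{AB}=\mathbb E\big[e^{-\frac43j\delta_{AB}}\big].$$
Apply Theorem 3 of [1] after multiplying all mutation rates by $j$. It states that, if $S$ displays the quartet $AB|A'B'$, then
$$\theta_{AB}\theta_{A'B'}\ \ge\ \Big(1+\tfrac83j\mu_L(1-e^{-f})\Big)\theta_{AA'}\theta_{BB'},\qquad \theta_{AA'}\theta_{BB'}=\theta_{AB'}\theta_{BA'}. \tag{2}$$

Without a clock, simply discarding loci would bias different pairs by different amounts. We therefore discard at random and reweight. Given $M\ge j$ loci and a finite $r$, put
$$\kappa=j^{1/(1-2^{-r})},\qquad \beta_t=8^{t-r}\kappa^{1-2^{-t}},\qquad M_t=\lceil4^{r-t}M/\beta_t\rceil .$$
The numbers $\beta_t$ increase from $\beta_0<1$ to $\beta_r=j$. Let $t_0$ be the first index with $\beta_{t_0}\ge1$. Give a site the *score* $1$ if $A$ and $B$ agree there, and $-1/3$ otherwise. The estimator of $\theta_{AB}$ is as follows.

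1. Give each locus $i$ the weight $w_i=1/M$.
2. For $t=t_0,\dots,r-1$, read $\lceil\beta_t^2\rceil$ new sites at each locus of positive weight, and let $\widehat q_i$ be their mean score. Draw $M_t$ loci independently from the distribution $\pi_i\propto w_i\exp(\beta_t\widehat q_i/2)$. Multiply each positive $w_i$ by $D_i/(M_t\pi_i)$, where $D_i$ is the number of times $i$ was drawn.
3. At each locus of positive weight, read $j$ new blocks of $j$ sites. Let $U_i$ be the product of the $j$ mean scores. Return $\widehat\theta_{AB}=\sum_iw_iU_i$.

For $j=1$ this is the statistic underlying METAL. Appendix B shows that a choice $j\asymp\Phi_r$ gives the following guarantee.

**Theorem 2.** *There is $C=C(\mu_L,\mu_U,\Delta)$ such that, for every finite $r$ and every $\epsilon\in(0,1/2)$, some $r$-round method has error at most $\epsilon$ on $\mathcal S$ whenever*
$$m\ \ge\ C\,n\,\frac{\log(n/\epsilon)}{f^2\,\Phi_r}.$$

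**Remark.** Fix $n$ and $\epsilon\le1/100$, let $\ell=\infty$, and let $m$ be a large constant times $f^{-1}$. By Theorems 1 and 2, the least sufficient number of sites is
$$mk\asymp f^{-2-1/(2^r-1)}.$$
This is $f^{-3}$ for one round, $f^{-7/3}$ for two, and $f^{-15/7}$ for three. Reaching $O(f^{-2})$ takes $\log_2\log(1/f)\pm O(1)$ rounds.

### 3.2 The Number of Species Grows

With unlimited rounds, the factor $n$ in Theorem 2 can be removed.

**Theorem 3.** *There is $C=C(\mu_L,\mu_U,\Delta)$ such that, for every $\epsilon\in(0,1/2)$, some method with $r=\infty$ has error at most $\epsilon$ on $\mathcal S$ whenever*
$$m\ \ge\ C\,\frac{\log(n/\epsilon)}{f^2\,\Phi_\infty}.$$

This result, proved in Appendix C, matches Theorem 1 in $f,k,\ell,n$ and $\epsilon$ simultaneously. One might expect the same for every $r$. Our last result shows that this is false.

**Theorem 4.** *For each $\mu>0$ and each finite $r\ge2$ there is $c>0$ with the following property. Suppose that $n\ge\sqrt k/c$ and $f\le\min\{c/\sqrt k,\ 1/(4\log_2n)\}$. Every $r$-round method with error at most $1/2$ on $\mathcal S_\mu$ satisfies*
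$$m\ \ge\ \frac{c}{f^2\,k^{r/(r+1)}\log^2(2k)}.$$

For $r\ge2$ we have $r/(r+1)<1-2^{-r}$. Taking $n\asymp\sqrt k$, $\ell=\infty$ and $f$ small shows that the factor $n$ in Theorem 2 cannot be replaced by $n^{o(1)}$.

The obstruction comes from the tree. To select the loci at which a species coalesces early with its sister, a method must know roughly where that sister is. In a rapid radiation, each round narrows the candidates by only a limited factor. Appendix D makes this precise.

## 4 Discussion

The bound (1) is sharp in $f$ and $k$ as a statement about loci and total sequencing. For fixed $n$, the gap between (1) and the tradeoff of [4] is the cost of choosing all sites in advance, and each further round halves the gap in the exponent. The parameter $\ell$ shows how much of the gain survives when recombination limits the length of a locus.

Our cost model charges equally for all nucleotides, and we have not optimized the dependence on $\Delta$ or the mutation rates. We also leave two questions open. (A) Is the exponent $r/(r+1)$ achievable for all $n$, up to logarithmic factors? (B) How few rounds suffice in Theorem 3?

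## Appendix A: Proof of Theorem 1

We first bound the information that a method can gather about the position of one species. The setting is general enough to be reused in Appendix D.

### A.1 Moving One Species

All leaves are at time 0 and all rates equal $\mu$. Fix a species $A$ and a species tree on the other species. Suppose that this tree has a clade $R$, with $|R|\ge2$, whose divergences all lie in $[1,1+g]$ and which meets no other species before time 2. Assume that $g|R|\le1/2$.

A *position* $p$ is a point of this tree, at a time in $[1,1+g]$, that is ancestral to a nonempty set $R_p\subseteq R$ of species. Let $P_p$ be the law of the experiment when the branch of $A$ joins at $p$. Write $p'\preceq p$ if $p'$ equals $p$ or descends from it.

Let $H_i$ be the gene tree at locus $i$ without $A$, with its root lineage prolonged indefinitely. Write $(X,\tau)$ for the ancestor of $X$ in $H_i$ at time $\tau$. Given $H_i$, the lineage of $A$ merges at rate 1 with each lineage of $H_i$ in its population. Let $Y_i$ be the point of merger and $\nu_p$ its conditional law. We suppress the dependence of $\nu_p$ on $i$.

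If $p'\preceq p$, memorylessness gives
$$\nu_{p'}=(1-\sigma)\nu_p+\rho,\qquad \sigma\le g|R_p|\le\tfrac12 . \tag{3}$$
Here $\rho$ has mass $\sigma$. It is supported on the points $(X,\tau)$ with $X\in R_p$ and $\tau\in[1,1+g]$, and has density at most 1 with respect to length.

Let $\mathcal F_0$ be generated by all the $H_i$, all nucleotides of species other than $A$, and the randomness of the method. By stationarity of the substitution model, the law of these data does not depend on $p$. Given $\mathcal F_0$, the $Y_i$ are independent with the laws above.

Let $\mathcal F_t$ add the nucleotides of $A$ read in rounds $1,\dots,t$. Let $K_{i,t}$ count the distinct ones at locus $i$. Note that $K_{i,t}$ is $\mathcal F_{t-1}$-measurable. A *stopping round* is a bounded stopping time for $(\mathcal F_t)$.

For each of these $K_{i,t}$ sites, take the conditional probability of the observed nucleotide of $A$, given $H_i$, $Y_i=y$ and the other species at that site. Let $\lambda_{i,t}(y)$ be the product of these probabilities. Requests are determined by $\mathcal F_0$ and earlier answers. Hence, given $\mathcal F_0$, a transcript has probability
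$$\prod_i\int\lambda_{i,t}\,d\nu_p. \tag{4}$$
The same formula holds for any other conditionally independent laws of the $Y_i$.

Define
$$\Lambda^X_{i,t}=\frac{g^{-1}\int_1^{1+g}\lambda_{i,t}(X,\tau)\,d\tau}{\int\lambda_{i,t}\,d\nu_p},\qquad \Sigma^p_{i,t}=\sum_{X\in R_p}\Lambda^X_{i,t},\qquad \psi(x)=x\min\{x,1/g\}.$$
Let $Q_{i,X}$ be obtained from $P_p$ by taking $Y_i=(X,\tau)$ with $\tau$ uniform on $[1,1+g]$. By (4), $\Lambda^X_{i,t}=dQ_{i,X}/dP_p$ on $\mathcal F_t$. Thus $\Sigma^p_{i,t}$ is a positive $P_p$-martingale started at $|R_p|$.

We use two claims, proved in Sections A.3 and A.4.

**Claim 1.** *If $p'\preceq p$ and $\vartheta$ is a stopping round, then on $\mathcal F_\vartheta$,*
$$D_{\rm KL}(P_p\|P_{p'})\le\min\Big\{2mg|R_p|,\ \ mg^2|R_p|^2+g^2\sum_iE_p\,\psi(\Sigma^p_{i,\vartheta})\Big\}.$$

Fix an integer $d\ge2$. Let $u_i$ be the largest $u\le1/|R|$ such that, before time $1+u$, no lineage of $H_i$ has more than $d$ descendants in $R$.

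**Claim 2.** *There is $C=C(\mu,d)$ such that, for every position $p$, locus $i$ and stopping round $\vartheta$,*
$$E_p\,\psi(\Sigma^p_{i,\vartheta})\le C\,E_p\Big[\Sigma^p_{i,\vartheta}\big(\sqrt{K_{i,\vartheta}}+1/u_i\big)\Big].$$

### A.2 The Lower Bound

A method has at most $nmk$ nonempty rounds, so it suffices to treat finite $r$. Constants in this subsection depend only on $\mu$.

**Choosing two trees.** Form $N=\lfloor n/3\rfloor\ge n/5$ disjoint triples $(A,B,B')$. In each triple, $B$ and $B'$ diverge at time $1+f$. The species $A$ joins either the branch of $B$ at time 1 (*early*), or the common branch of $B$ and $B'$ at time $1+2f$ (*late*). Join the triples and the leftover species by a fixed balanced binary tree with nodes at times in $\{2,2+f,2+2f,\dots\}$. Its height is at most 3. This gives $2^N$ trees in $\mathcal S_\mu$ with distinct unrooted topologies.

Choose a triple uniformly, and choose the states of the other triples uniformly. Let $P$ and $P'$ be the laws with the chosen triple late and early, respectively. Let $\mathcal E$ be the event that the method outputs the topology underlying $P$.

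Under each tree, the wrong outputs have total probability at most $\epsilon$. So the average of $P'(\mathcal E)$ is at most $2\epsilon/N$. Likewise, the expected number of nucleotides read from the chosen $A$ under $P$ averages at most $2nmk/N\le10mk$. Some choice therefore satisfies
$$P'(\mathcal E)\le4\epsilon/N,\qquad \sum_iE_PK_{i,r}\le20mk. \tag{5}$$
Since $P(\mathcal E)\ge1-\epsilon$ and $n/\epsilon\ge400$, the data processing inequality gives
$$D_{\rm KL}(P\|P')\ge(1-\epsilon)\log\frac{n}{20\epsilon}-\log2\ge\frac13\log\frac n\epsilon. \tag{6}$$

We are in the setting of Section A.1, with $R=R_p=\{B,B'\}$, $g=2f$, $d=2$ and $u_i=1/2$. Since $K_{i,r}\le\ell$, the two claims bound this divergence by $8mf$ and by $Cmf^2\sqrt\ell$. It remains to bound it by $Cmf^2k^{1-2^{-r}}$.

**The recursion over rounds.** Fix a locus, drop its index, and take expectations under $P$. Put
$$\Sigma_t^*=\min\Big\{\max_{s\le t}\Sigma_s,\ 1/g\Big\},\qquad a_t=E[\Sigma_t\Sigma_t^*].$$
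Then $a_t\ge a_0=4$ and $E\psi(\Sigma_r)\le a_r$.

Fix $t\ge1$. Let $\vartheta$ be the first $s\le t$ with $\Sigma_s>1/g$, or $t$ if there is none. Since $\Sigma_t^*=\Sigma^*_\vartheta$, optional stopping gives $a_t=E[\Sigma_\vartheta\Sigma^*_\vartheta]$.

Let $\mathcal A_x=\{\max_{s\le\vartheta}\Sigma_s>x\}$. Doob's inequality $xP(\mathcal A_x)\le E[\Sigma_\vartheta;\mathcal A_x]$ implies
$$E[\Sigma_\vartheta;\mathcal A_x]\le E[\Sigma_\vartheta;\Sigma_\vartheta>x/2]+\tfrac12E[\Sigma_\vartheta;\mathcal A_x].$$
Rearranging and integrating over $0<x<1/g$ gives $a_t\le4E\psi(\Sigma_\vartheta)$. By Claim 2 and optional stopping,
$$a_t\le C\big(1+E[\Sigma_t\sqrt{K_\vartheta}]\big). \tag{7}$$

For $1\le s\le\vartheta$ we have $\Sigma_{s-1}\le\Sigma^*_{t-1}$. Therefore
$$K_\vartheta\le\Sigma^*_{t-1}Z,\qquad Z=\sum_{s=1}^t\frac{K_s-K_{s-1}}{\Sigma_{s-1}}.$$
The $s$th term of $Z$ is $\mathcal F_{s-1}$-measurable, so $E[\Sigma_tZ]=EK_t$. Also $E[\Sigma_t\Sigma^*_{t-1}]=a_{t-1}$. The Cauchy–Schwarz inequality now gives
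$$E[\Sigma_t\sqrt{K_\vartheta}]\le\sqrt{a_{t-1}\,EK_r}.$$

With (7), this yields $a_t\le\sqrt{C'(1+EK_r)\,a_{t-1}}$ for a constant $C'\ge1$. By induction,
$$a_r\le2C'(1+EK_r)^{1-2^{-r}}.$$
Sum over the loci, using concavity and (5). Claim 1 then gives $D_{\rm KL}(P\|P')\le Cmf^2k^{1-2^{-r}}$.

The three bounds together give $D_{\rm KL}(P\|P')\le Cmf^2\Phi_r$. Comparing with (6) proves the theorem. ∎

### A.3 Proof of Claim 1

By (3) and (4), on $\mathcal F_\vartheta$ we have $dP_{p'}/dP_p=\prod_i(1+z_i)$, where
$$z_i=-\sigma+\frac{\int\lambda_{i,\vartheta}\,d\rho}{\int\lambda_{i,\vartheta}\,d\nu_p},\qquad -\tfrac12\le-g|R_p|\le z_i\le g\Sigma^p_{i,\vartheta}.$$
The first bound follows from $-\log(1+z_i)\le2g|R_p|$.

The factor $1+z_i$ is itself a likelihood ratio, namely the one for changing only locus $i$. Hence $E_pz_i=0$, and the divergence equals $\sum_iE_p[z_i-\log(1+z_i)]$. Now $z-\log(1+z)$ is at most $z^2$ on $[-1/2,0]$ and at most $\min\{z,z^2\}$ on $[0,\infty)$. This gives the second bound. ∎

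### A.4 Proof of Claim 2

We drop the indices $i$, $p$ and $\vartheta$. Constants depend only on $\mu$ and $d$.

**Step 1: one site.** Fix $X\in R$ and a site. For $\tau\in[1,1+u)$, let $\phi_a(\tau)$ be the probability that $A$ has nucleotide $a$, given $Y=(X,\tau)$ and $\mathcal F_0$. Coalescences on the ancestral line of $X$ cut $[1,1+u)$ into at most $d$ intervals. We show that $\phi_a$ is continuous, and that on each interval
$$\phi_a\ge1/C,\qquad|\phi_a'|\le C,\qquad|\phi_a''|\le C. \tag{8}$$

Let $o=(X,1+u)$. Let $D$ be the set of at most $d$ species that descend from the line of $X$ just below $o$. Write $\chi$ for the nucleotides at the site. By the Markov property, $\phi_a(\tau)$ is an average over $\chi_o$ of the ratios
$$\frac{\Pr(\chi_A=a,\ \chi_D\mid\chi_o)}{\Pr(\chi_D\mid\chi_o)}.$$
Neither the averaging weights nor the denominators depend on $\tau$.

All pendant edges last at least one time unit. So the numerator and denominator are at least $\big((1-e^{-4\mu/3})/4\big)^{d+1}$. The numerator is a sum of at most $4^d$ products of Jukes–Cantor transition probabilities. On each interval only three edge lengths vary, each at unit speed, which bounds the derivatives. At a breakpoint, both one-sided limits describe the same tree. This proves continuity and (8).

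**Step 2: a pathwise bound.** Consider one of the intervals, with left endpoint $\tau_0$. For each site read, let $h_a$ be the right derivative of $\log\phi_a$ at $\tau_0$, and form
$$h_{\chi_A}-\sum_a\phi_a(1)h_a. \tag{9}$$
Add these terms over the $K$ sites read. Let $W^X$ be the sum, over the intervals, of the absolute values of these totals.

Since $\sum_a\phi_a(\tau_0)h_a=0$, the subtracted term in (9) has absolute value at most $C(\tau_0-1)$. Together with (8), this shows that away from the breakpoints
$$\Big|\frac{d}{d\tau}\log\lambda(X,\tau)\Big|\le W^X+CK(\tau-1).$$
Put $\Gamma^X=W^X+\sqrt K+1/u$. Then $\lambda(X,\cdot)$ varies by at most a constant factor on $[1,1+1/\Gamma^X)$.

Call $X\in R_p$ *regular* if $\Gamma^X\le1/(2g)$. For regular $X$, consider the segment of its line with times in $[1+g,1+1/\Gamma^X)$. Its length is at least $1/(2\Gamma^X)$, and $\nu_p$ has density at least $e^{-|R|u}\ge e^{-1}$ on it. Let $\pi^X$ be its mass under the probability measure proportional to $\lambda\,d\nu_p$. Then $\Lambda^X\le C\Gamma^X\pi^X$.

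Each point lies in at most $d$ of these segments, so $\sum_{X\text{ regular}}\pi^X\le d$. By Cauchy–Schwarz,
$$\Big(\sum_{X\text{ regular}}\Lambda^X\Big)^2\le C\sum_{X\text{ regular}}\Lambda^X\Gamma^X.$$
Split $\Sigma=\Sigma'+\Sigma''$ into its regular and remaining terms. Considering which part is larger gives $\psi(\Sigma)\le4(\Sigma')^2+2\Sigma''/g$. Therefore
$$\psi(\Sigma)\le C\sum_{X\in R_p}\Lambda^X\min\{\Gamma^X,1/g\}. \tag{10}$$

**Step 3: expectations.** Let $Q=Q_{i,X}$. Since $\Lambda^X=dQ/dP_p$, the claim follows from (10) once we show
$$E_Q\min\{\Gamma^X,1/g\}\le C\,E_Q[\sqrt K+1/u]. \tag{11}$$
On the $\mathcal F_0$-measurable event $\{u\le g\}$, the minimum is at most $1/u$. We may therefore work on $\{u>g\}$.

Condition on $\mathcal F_0$ and all the attachment points, and reveal the requested nucleotides of $A$ one at a time. Under $Q$ we have $Y=(X,\tau)$ with $\tau\le1+g$. By (8), each term (9) is bounded, and its conditional mean has absolute value at most $Cg$.

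It follows that $W^X\le\widetilde W+CgK$. Here $\widetilde W$ is the sum of the absolute values of at most $d$ stopped martingales, each started at 0 and with quadratic variation at most $CK$.

Davis's inequality [13] states that a martingale started at 0, with increments $\xi_l$, satisfies
$$E\sup_N\Big|\sum_{l\le N}\xi_l\Big|\le C_0\,E\Big(\sum_l\xi_l^2\Big)^{1/2}$$
for an absolute constant $C_0$. Hence $E_Q\widetilde W\le CE_Q\sqrt K$. Finally, $\min\{gK,1/g\}\le\sqrt K$. This proves (11). ∎

## Appendix B: Proof of Theorem 2

In this appendix and the next, constants depend only on $\mu_L,\mu_U$ and $\Delta$. The following claim is proved in Section B.1.

**Claim 3.** *The estimator of Section 3.1 uses at most $r$ rounds and $CM\kappa$ nucleotides. It uses at most $2j^2$ sites of any locus, and only one if $j=1$. It satisfies*
$$\mathbb E|\widehat\theta_{AB}-\theta_{AB}|\le C\theta_{AB}\sqrt{j/M}.$$

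Take $j=\max\{1,\lfloor\Phi_r/2\rfloor\}$. Then $\Phi_r/4\le j\le\Phi_r$, so $jf\le1$ and $\kappa\le k$. No locus needs more than $\ell$ sites.

Let $\alpha=\min\{\mu_L,1\}jf\le1$. The factor in (2) is at least $1+\alpha$, and
$$(1+\alpha)(1-\alpha/8)^2>(1+\alpha/8)^2.$$
So if the six estimates for a quartet have relative error at most $\alpha/8$, the largest of the three estimated products identifies its split.

Choose $M=\lceil C_1/(f^2j)\rceil$ with $C_1$ large. Then $M\ge j$. By Claim 3 and Markov's inequality, each estimate has the required accuracy with probability at least $0.99$.

Now take $G=\lceil C_2\log(n/\epsilon)\rceil$ disjoint groups of $M$ loci. Run the estimator for all pairs and all groups in parallel, and take the median for each pair. By Hoeffding's inequality and a union bound, all medians are accurate with probability at least $1-\epsilon$. All quartets are then correct, and they determine the unrooted tree.

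The method uses $GM$ loci and at most $Cn^2GMk$ nucleotides. Both limits are respected once $m\ge CnGM$. ∎

### B.1 Proof of Claim 3

**Cost.** We have $\beta_t^2=8^{t-r+1}\kappa\beta_{t-1}$. Since $\beta_{t_0-1}<1$, stage $t_0$ reads at most $2M\beta_{t_0}^2\le16M\kappa$ sites.

For $t_0<t\le r$, the condition $M\ge j$ gives $M_{t-1}\le2\cdot4^{r-t+1}M/\beta_{t-1}$. So stage $t$ reads at most $2M_{t-1}\beta_t^2\le128\cdot2^{t-r}M\kappa$ sites. These bounds sum to $O(M\kappa)$.

As $\beta_t\le8^{t-r}j$, no locus uses more than $2j^2$ sites. If $j=1$, then $t_0=r$ and one site is used.

**Moments.** Reserve disjoint sites for the stages in advance, and define every statistic at every locus, whether or not it is read. Given the gene tree, the scores are independent with mean $q=e^{-4\delta_{AB}/3}$ and variance at most 1.

Let $\xi\sim\mathrm{Exp}(1)$ be the time that the two lineages spend in a common population before merging. Then $q=q_0e^{-8Z/3}$, where $\mu_L\xi\le Z\le\mu_U\xi$ and $q_0\in[e^{-4\mu_U\Delta/3},1]$ is deterministic.

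Put $x=q_0-q$ and $\theta=\theta_{AB}$. Since $x\ge c\min\{\xi,1\}$, we have $\mathbb P(x\le y)\le Cy$ for all $y>0$. Therefore
$$\mathbb Ee^{-\beta x}\le C/\beta\quad(\beta>0),\qquad \theta\ge\frac{q_0^j}{1+8j\mu_U/3}\ge\frac{cq_0^j}{j}. \tag{12}$$

The blocks defining $U$ are conditionally independent, so $\mathbb EU=\theta$. Using $(q/q_0)^2\le1-x$, we also get
$$\mathbb E[U^2\mid q]\le(q^2+1/j)^j\le q_0^{2j}\exp(q_0^{-2}-jx).$$

At a stage $t<r$, put $V=\exp(\beta_t(\widehat q-q_0)/2)$. Hoeffding's lemma gives $\mathbb E[V^{\pm1}\mid q]\le Ce^{\mp\beta_tx/2}$. Given $q$, the variables $U$ and $V$ are independent. Since $\beta_t\le j$, (12) yields
$$\mathbb EV\le C/\beta_t,\qquad \mathbb EU^2\le Cj\theta^2,\qquad \mathbb E[U^2/V]\le Cj\theta^2. \tag{13}$$

**Error.** We follow the sum $\sum_iw_iU_i$ through the stages. By (13), its initial value differs from $\theta$ by at most $C\theta\sqrt{j/M}$ in mean absolute value.

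Conditionally on all the nucleotides, each weight is a martingale with mean $1/M$. At stage $t$ we have $\pi_i\propto w_iV_i$. So the change in the sum has conditional mean zero and conditional variance at most
$$\frac1{M_t}\sum_{i:\,w_i>0}\frac{w_i^2U_i^2}{\pi_i}=\frac1{M_t}\Big(\sum_iw_iV_i\Big)\Big(\sum_iw_iU_i^2/V_i\Big).$$
The two sums on the right have expectations $\mathbb EV$ and $\mathbb E[U^2/V]$. By Cauchy–Schwarz and (13), the expected absolute change is at most
$$C\theta\sqrt{j/(\beta_tM_t)}\le C\theta\,2^{t-r}\sqrt{j/M}.$$
Summing over $t$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use the following result of Emamjomeh-Zadeh and Kempe [11]. Suppose that each query for the rooted topology of three leaves is answered correctly with probability $0.9$, independently, and arbitrarily otherwise. Then $O(n\log(n/\epsilon))$ adaptive queries recover a rooted binary tree on at most $n$ leaves with probability at least $1-\epsilon/2$.

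If we root the unrooted species tree at a fixed leaf, these queries become quartets containing that leaf.

Choose $j$, $M$ and $G$ as in Appendix B, using $\Phi_\infty$. Run the pair estimator with a number of rounds $r'\ge1$ such that $2^{r'}\ge1+\log_2j$. Then $\kappa\le2j\le2k$. Fix its randomness in advance, independently for each pair and group.

Each group resolves a given quartet correctly with probability at least $0.94$, independently of the other groups. If $C_2$ is large, then with probability at least $1-\epsilon/2$ every quartet is resolved correctly by at least $90\%$ of the groups. Condition on data and estimator randomness for which this holds.

Answer each query by choosing a group uniformly and independently, and only then reading the nucleotides that its six estimators need. The answers satisfy the hypothesis of [11], so the total error is at most $\epsilon$. We halt if the query bound is exceeded.

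The method uses $GM$ loci and at most $Cn\log(n/\epsilon)Mk$ nucleotides. Both limits are respected once $m\ge CM\log(n/\epsilon)$. ∎

## Appendix D: Proof of Theorem 4

Fix $\mu$ and $r\ge2$. Constants may depend on both. If the theorem is false, there is a sequence of counterexamples with $c\to0$. All limits below are taken along this sequence.

**The trees.** Let $b$ be a power of two with $k^{1/(2r+2)}\le b<2k^{1/(2r+2)}$. Put
$$N_t=8b^{r-t}\quad(0\le t\le r),\qquad g=f\log_2N_0 .$$
Our assumptions imply that $gN_0\to0$, $N_0/n\to0$ and
$$\gamma:=g^2mb^{2r}\to0. \tag{14}$$

A *radiation* consists of $N_0$ *reference* species and $N_0/2$ *movable* species. The reference species form a complete binary tree with nodes at times $1+f,1+2f,\dots,1+g$. The movable species join distinct reference branches at time 1, according to a uniformly random injection.

Form as many independent radiations as $n$ allows. Join them and the leftover species from time 2 onwards, as in Section A.2. The resulting tree lies in $\mathcal S_\mu$. We call the collection of injections the *placement*, and write $\mathbb P$ for the joint law of the placement and the experiment.

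At least $n/6$ species are movable. So there is a movable species $A$ from which the method reads at most $6mk$ nucleotides in expectation. Given the positions of the other movable species, the sister $B$ of $A$ is uniform among the $N_0/2+1$ *free* reference species of its radiation.

Let $p_t$ be the ancestor of $B$ with $N_t$ reference descendants, and let $F_t$ of these be free. Summing over the possible values of $p_t$ gives
$$\mathbb E[N_t/F_t]\le2. \tag{15}$$

We apply Section A.1 conditionally on the placement, with $R$ the rest of the radiation of $A$ and with $d=r$. Note that $|R_{p_t}|\le2N_t$.

Among any given $r+1$ species of $R$, mergers occur only after time 1, and at total rate at most $\binom{r+1}2$. A union bound gives $\Pr(u_i\le y)\le C|R|^{r+1}y^r$ for $y<1/|R|$. Integrating, for every placement,
$$E[1/u_i]\le C|R|^{1+1/r}\le Cb^{r+1}. \tag{16}$$

**The induction.** Let $\mathbb P_t$ use the same random placement, but generate the data with $A$ joined at $p_t$. Let $\mathcal G_t$ be generated by the placement and $\mathcal F_t$. Define
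$$I_t=g^2\sum_i\big(\Sigma^{p_t}_{i,t}\big)^2,\qquad J_t=g^2\sum_i\Sigma^{p_t}_{i,t-1}\sqrt{K_{i,t}}\quad(t\ge1).$$
We prove the following statements for $t=0,\dots,r$.

- (a) The total variation distance between $\mathbb P$ and $\mathbb P_t$ on $\mathcal G_t$ tends to 0.
- (b) $I_t$ and $J_1,\dots,J_t$ tend to 0 in $\mathbb P$-probability.

For $t=0$, the two laws agree on $\mathcal G_0$, and $I_0\le4g^2mN_0^2=256\gamma$. Now suppose that (a) and (b) hold for $t-1$.

*Step 1: $J_t\to0$.* By (3), $\nu_p\ge\frac12\nu_{p_{t-1}}$ for each candidate $p$ for $p_t$ below $p_{t-1}$. The sets $R_p$ of these candidates partition $R_{p_{t-1}}$. Hence
$$\sum_p\Sigma^p_{i,t-1}\le2\Sigma^{p_{t-1}}_{i,t-1}.$$

Under $\mathbb P_{t-1}$, condition on $\mathcal F_{t-1}$, on $p_{t-1}$ and on the positions of the other movable species. Then $B$ is uniform among $F_{t-1}$ species, so each candidate has probability at most $N_t/F_{t-1}$. By Cauchy–Schwarz, the conditional mean of $J_t$ is at most
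$$\frac{2N_{t-1}}{F_{t-1}}\ \sqrt{I_{t-1}}\ \Big(\frac{g^2}{b^2}\sum_iK_{i,t}\Big)^{1/2}. \tag{17}$$

The first factor is bounded in probability by (15). The second tends to 0 by (b). The quantity in parentheses has $\mathbb P$-mean at most $6g^2mk/b^2\le6\gamma$.

All three factors are $\mathcal G_{t-1}$-measurable. So (a) shows that (17) tends to 0 in $\mathbb P_{t-1}$-probability. By the conditional Markov inequality, so does $J_t$. Since $J_t$ is also $\mathcal G_{t-1}$-measurable, (a) gives $J_t\to0$ under $\mathbb P$.

*Step 2: round $t$ reveals little below $p_t$.* For $1\le s\le t$, put
$$J_s'=g^2\sum_i\Sigma^{p_t}_{i,s-1}\sqrt{K_{i,s}}.$$
By (3), $J_s'\le2J_s$. We can therefore choose deterministic $\eta\to0$ with $\mathbb P(\max_sJ_s'>\eta)\to0$.

Let $\vartheta$ be the largest $s\in\{0,\dots,t\}$ such that $J_1',\dots,J_s'\le\eta$. Given the placement, $\{\vartheta\ge s\}\in\mathcal F_{s-1}$, so $\vartheta$ is a stopping round. The martingale property gives
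$$g^2\sum_i\mathbb E_t\big[\Sigma^{p_t}_{i,\vartheta}\sqrt{K_{i,\vartheta}}\big]\le\sum_{s=1}^t\mathbb E_t[J_s';\,\vartheta\ge s]\le r\eta .$$
Since $u_i$ is $\mathcal F_0$-measurable and $t\ge1$, (16) gives
$$g^2\sum_i\mathbb E_t\big[\Sigma^{p_t}_{i,\vartheta}/u_i\big]\le Cg^2mN_1b^{r+1}\le C\gamma .$$
Claim 2 now yields
$$\mathbb E_t\Big[g^2\sum_i\psi(\Sigma^{p_t}_{i,\vartheta})\Big]\to0. \tag{18}$$

We also have $mg^2|R_{p_t}|^2\le256\gamma$. By Claim 1 and Pinsker's inequality, the distance between $\mathbb P$ and $\mathbb P_t$ on $\mathcal G_\vartheta$ tends to 0. Since $\mathbb P(\vartheta=t)\to1$, statement (a) follows.

If the random variable in (18) is less than 1, then every $\Sigma^{p_t}_{i,\vartheta}$ is less than $1/g$. If in addition $\vartheta=t$, that variable equals $I_t$. Hence $I_t\to0$ in probability under both laws, which completes the induction.

**Conclusion.** Under $\mathbb P_r$, condition on $\mathcal F_r$, on $p_r$ and on the positions of the other movable species. The sister $B$ is then uniform among $F_r$ species, and these choices give distinct unrooted topologies. By (15), the output matches the placement with probability at most $\mathbb E[1/F_r]\le1/4$.

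By (a), the success probability under $\mathbb P$ is at most $1/4+o(1)$. This contradicts the assumption that the error is at most $1/2$. ∎
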